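\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\vec X}
\newcommand{\x}{\mathbf x}
\newcommand{\Xs}{\mathbf X}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\p}{\operatorname{p}}

\begin{document}

\title{An elementary proof of strong consistency for multiple sequence segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Castro and Leonardi that penalized maximum likelihood recovers,
eventually almost surely, the decomposition of a discrete random vector into independent
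consecutive blocks. We derive it from a single inequality. Divided by the sample size $n$, the
inequality shows that no false cut is made; divided by $\log n$, it shows that no true cut is
missed. The only probabilistic results we use without proof are Markov's inequality and the
first Borel--Cantelli lemma. The argument allows arbitrarily small penalty constants, penalties
that depend on the sample and general models for the blocks. It also gives the convergence of
the hierarchical algorithm.
\end{abstract}

\section{Introduction}

An alignment of DNA or protein sequences usually has too many columns to be analyzed jointly.
One way to reduce the dimension is to cut it into segments that are independent of one another.
Castro and Leonardi \cite{CL} treated the rows as $n$ independent copies of a random vector and
selected the cuts by penalized maximum likelihood. Their main theorem states that, with
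probability one, the selected cuts are the true ones for all large $n$. An extended version of
that work appeared as \cite{CLCHL}, and dependent samples were studied in \cite{LLRSS}. Our
comparisons refer to \cite{CL}; we have not examined the proofs in these two later articles.

In this paper we give a short, self-contained proof of that theorem. The proof in \cite{CL}
improves a wrong segmentation one cut at a time. To insert a true cut it uses the law of the
iterated logarithm and a bound on the Kullback--Leibler divergence. To delete a false cut it
uses the limits of the maximized likelihoods and the positivity of a divergence (this step has
a gap, see Remark~\ref{parity}). The classical scheme for such theorems \cite{HQ,Nishii}
compares each candidate directly with the true model, but it also needs two separate estimates:
a law of large numbers for the wrong models and a law of the iterated logarithm for the models
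that are too large. Estimates of these two kinds appear as the hypotheses of
\cite[Theorem~1]{PLHL}, on a related change point problem.

We keep the direct comparison and replace both estimates by one inequality, valid
simultaneously for all distributions. We never compute a maximum likelihood estimator or the
limit of a likelihood, so the block models need no regularity. The error term in the inequality
is controlled in a few lines, without the law of the iterated logarithm, martingales or maximal
inequalities.

The ingredients have well-known origins. Bounding a log-likelihood ratio by a fluctuation term
minus a squared Hellinger distance is a standard device \cite{vdG}, used for strongly consistent
order estimation by Gassiat and van Handel \cite{GvH}. Lemma~\ref{ratio} is its form on a finite
alphabet, where no empirical process theory is needed. The statement of Lemma~\ref{walk} is
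classical, and we prove it by combining Hoeffding's inequality \cite{Hoeffding} with Rajchman's
method of subsequences \cite[Section~5.1]{Chung}. Our contribution is the resulting proof.

Section~\ref{secdefs} defines the estimator and states the theorem, and Section~\ref{secalg}
does the same for the hierarchical algorithm. Both results are proved in
Section~\ref{secproofs}.

\section{Likelihood function and model selection}\label{secdefs}

Let $\X=(X_1,\dots,X_m)$ have distribution $P$ on a product $A=A_1\times\dots\times A_m$ of
finite alphabets. For an integer interval $I=r\!:\!s$, let $P_I$ be the distribution of
$X_I=(X_r,\dots,X_s)$ on $A^I=A_r\times\dots\times A_s$. The possible cuts form the set
$J=\{i+\frac12: 1\le i<m\}$. We call $i+\frac12$ a \emph{point of independence} of a
distribution $R$ on $A$ if
\begin{equation}\label{split}
R=R_{1:i}\otimes R_{(i+1):m}\,,
\end{equation}
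and we write $U^*$ for the set of all points of independence of $P$. A set $U\subset J$ cuts
$1\!:\!m$ into a family $B(U)$ of intervals, called blocks. If all the cuts belong to $U^*$,
each block is independent of everything to its right. Hence
\begin{equation}\label{factor}
P=\bigotimes_{I\in B(V)}P_I\qquad\text{for every }V\subset U^*.
\end{equation}

Let $\x^{(1)},\x^{(2)},\dots$ be independent copies of $\X$. We denote the first $n$ of them by
$\Xs$ and their restriction to $I$ by $\Xs_I$. Each interval $I$ is given a model $\M(I)$, that
is, a set of distributions on $A^I$. As in \cite{CL}, we suppose that the likelihood of $\Xs_I$
has a maximizer $\widehat P_I$ in $\M(I)$. Each interval is also given a real penalty
$\p(\Xs_I)$, subject to the following condition.
\begin{itemize}
\item[\bf (A1)] For all $r\le i<s$, the \emph{gap}
$g=\p(\Xs_{r:s})-\p(\Xs_{r:i})-\p(\Xs_{(i+1):s})$ is positive.
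\end{itemize}
Two conventions are used tacitly in the proof in \cite{CL}, and we make them explicit.
\begin{itemize}
\item[\bf (C1)] The models of the true blocks are correct: $P_I\in\M(I)$ for $I\in B(U^*)$.
\item[\bf (C2)] If the penalty varies with the sample, then almost surely every gap satisfies
$\liminf_{n}g>0$ and $g=o(n/\log n)$.
\end{itemize}

\begin{remark}
The proof in \cite{CL} takes $\widehat P_I$ to be the empirical distribution, which corresponds
to the unrestricted model, and treats the gaps as constants. Both conventions are then
automatic. More generally, (C2) follows from (A1) for any penalty that is eventually constant.
This includes, for every $c>0$, the penalty $c(|A^I|-1)$ and its version based on the observed
alphabets. Restricted models, such as Markov chains of a given order, are allowed by (C1).

The conventions cannot simply be omitted. Let $m=2$ and let $X_1=X_2$ be a fair bit. The
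estimator defined below makes the false cut for all $n\ge3$ if each model consists of the
product distributions, and also if the models are unrestricted and $g=n$.
\end{remark}

\begin{definition}\label{defuhat}
For $U\subset J$ put
\[
\hat\ell(U;\Xs)=\sum_{I\in B(U)}\sum_{i=1}^n\log\widehat P_I(\x^{(i)}_I)\,,\qquad
\pen(U,n)=\sum_{I\in B(U)}\p(\Xs_I)\log n\,.
\]
The \emph{score} of $U$ is $\hat\ell(U;\Xs)-\pen(U,n)$. The estimator $\hat U(\Xs)$ is any
subset of $J$ with the largest score.
\end{definition}

We can now state the main theorem of Castro and Leonardi \cite[Theorem~2.3]{CL}.

\begin{theorem}\label{main}
With probability one, $\hat U(\Xs)=U^*$ for all sufficiently large $n$.
\end{theorem}

We prove it in Section~\ref{secproofs}.

\section{Computation of the independence set estimator}\label{secalg}

Two algorithms are given in \cite{CL}. The first finds $\hat U(\Xs)$ exactly by dynamic
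programming, so it is covered by Theorem~\ref{main}. The second, the \emph{hierarchical
algorithm}, is greedy. On an interval $I$, it maximizes the score computed from $\Xs_I$ over the
sets consisting of at most one cut inside $I$. If the empty set is selected, it stops.
Otherwise it records the cut and calls itself on the two pieces. Let $H(1\!:\!m,\Xs)$ be the set
of all cuts recorded when it starts from $1\!:\!m$. Our argument also proves
\cite[Theorem~3.1]{CL}.

\begin{theorem}\label{thalg}
Suppose that $P_I\in\M(I)$ for every interval $I$ that is a union of blocks of $B(U^*)$, as is
the case for unrestricted models. With probability one, $H(1\!:\!m,\Xs)=U^*$ for all
sufficiently large $n$.
\end{theorem}

\section{Proofs}\label{secproofs}

\begin{lemma}\label{walk}
Let $Y_1,Y_2,\dots$ be independent, with $\E Y_i=0$ and $|Y_i|\le1$. Then
$S_n=Y_1+\dots+Y_n$ is $o(\sqrt{n\log n})$ almost surely.
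\end{lemma}

\begin{proof}
By convexity, $\E e^{\lambda Y_i}\le\cosh\lambda\le e^{\lambda^2/2}$. If $T$ is a sum of $d\ge1$
of the $Y_i$, Markov's inequality for $e^{\pm\lambda T}$ with $\lambda=2\sqrt{(\log k)/d}$ gives
Hoeffding's bound
\[
\Prob\bigl(|T|>2\sqrt{d\log k}\,\bigr)\le 2/k^2,\qquad k\ge2,
\]
which is trivially true for $d=0$ as well. Fix an integer $q\ge1$ and let $b_n$ be the largest
$q$th power not exceeding $n$, so that $b_n/n\to1$. By the Borel--Cantelli lemma, almost surely
\[
|S_{k^q}|\le2\sqrt{k^q\log k}\qquad\text{and}\qquad|S_n-S_{b_n}|\le2\sqrt{(n-b_n)\log n}
\]
for all large $k$ and $n$. Take $k^q=b_n$ and add the two bounds. Since $\log k\le(\log n)/q$,
we get $\limsup_n|S_n|/\sqrt{n\log n}\le2/\sqrt q$ almost surely, and $q$ is arbitrary.
\end{proof}

For a distribution $R$ on $A$, write
\[
\ell_n(R)=\sum_{i=1}^n\log R(\x^{(i)})\,.
\]
Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on
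$\mathbb R^A$.

\begin{lemma}\label{ratio}
Almost surely there is a sequence $\varepsilon_n=o(\log n)$ such that, for all $n$ and all
distributions $R$ on $A$,
\[
\ell_n(R)-\ell_n(P)\;\le\;\varepsilon_n-\frac n2\,\bigl\|\sqrt R-\sqrt P\bigr\|^2.
\]
\end{lemma}

\begin{proof}
Almost surely no $a$ with $P(a)=0$ is ever observed. We may thus write the number of occurrences
of $a$ in $\Xs$ as $nP(a)+\sqrt{nP(a)}\,z_n(a)$, with $z_n(a)=0$ when $P(a)=0$.
Lemma~\ref{walk}, applied to $Y_i=\mathbf 1\{\x^{(i)}=a\}-P(a)$ for each $a$, shows that
$\varepsilon_n=2\|z_n\|^2$ is $o(\log n)$ almost surely.

Put $h=\sqrt R-\sqrt P$. Since $\sqrt P$ and $\sqrt P+h$ are unit vectors,
$2\langle\sqrt P,h\rangle=-\|h\|^2$. The inequality $\log t\le2(\sqrt t-1)$ gives
$\log(R/P)\le2h/\sqrt P$ wherever $P>0$. Summing over the sample,
\[
\ell_n(R)-\ell_n(P)\;\le\;2\bigl\langle n\sqrt P+\sqrt n\,z_n,\,h\bigr\rangle
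\;=\;-n\|h\|^2+2\sqrt n\,\langle z_n,h\rangle\,.
\]
The last term is at most $2\|z_n\|^2+\frac n2\|h\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a realization for which Lemma~\ref{ratio} and (C2) hold. Let $U$ be a set that scores at
least as much as $U^*$ for infinitely many $n$, and consider only those $n$. As $J$ has finitely
many subsets, it suffices to show that $U=U^*$.

We have $\hat\ell(U;\Xs)=\ell_n(R_n)$ for $R_n=\bigotimes_{I\in B(U)}\widehat P_I$, while
$\hat\ell(U^*;\Xs)\ge\ell_n(P)$ by \eqref{factor} and (C1). Therefore
\begin{equation}\label{key}
\pen(U,n)-\pen(U^*,n)\;\le\;\ell_n(R_n)-\ell_n(P)\;\le\;
\varepsilon_n-\frac n2\,\bigl\|\sqrt{R_n}-\sqrt P\bigr\|^2.
\end{equation}
Adding a cut to a set lowers its penalty by a gap times $\log n$. So by (C2) the left side of
\eqref{key} is $o(n)$, and if $U\subsetneq U^*$ it eventually exceeds a positive multiple of
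$\log n$.

Dividing \eqref{key} by $n$ shows that $R_n\to P$. Every point of $U$ is a point of independence
of $R_n$, and the identity \eqref{split} passes to the limit, so $U\subset U^*$. Dividing
\eqref{key} by $\log n$ rules out $U\subsetneq U^*$. Hence $U=U^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thalg}]
Consider the first step of the algorithm. Let $V$ consist of one point of $U^*$, or let
$V=\emptyset$ if $U^*=\emptyset$. By \eqref{factor} and the hypothesis,
$\hat\ell(V;\Xs)\ge\ell_n(P)$. A set $U$ selected for infinitely many $n$ scores at least as
much as $V$ for those $n$, so \eqref{key} holds with $V$ in place of $U^*$. As before, division
by $n$ gives $U\subset U^*$ and division by $\log n$ rules out $U\subsetneq V$. Thus, almost
surely for large $n$, the first step stops if $U^*$ is empty and cuts at a point of $U^*$
otherwise.

Now let $I$ be any of the finitely many intervals that are unions of blocks of $B(U^*)$. By
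\eqref{factor}, $X_I$ and the parts of $\X$ to its left and right are mutually independent. The
points of independence of $P_I$ are therefore exactly the points of $U^*$ inside $I$. Apply the
first paragraph to $X_I$. Almost surely for large $n$, the algorithm stops on $I$ if $I$ is a
single block, and otherwise cuts it into two shorter unions of blocks. Induction on the number
of blocks gives $H(1\!:\!m,\Xs)=U^*$.
\end{proof}

\begin{remark}\label{parity}
False cuts cannot always be removed one at a time. Take the familiar parity example (see for
instance \cite{Ryabko}), in which $X_1,X_2$ are independent fair bits and
$X_3=X_1+X_2\bmod2$, with unrestricted models. Here $U^*=\emptyset$, but the variables are
pairwise independent. By Lemma~\ref{ratio} applied to $(X_1,X_2)$ and to $(X_2,X_3)$, deleting
either point of $\{\frac32,\frac52\}$ raises the log-likelihood by only $o(\log n)$, and so
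eventually lowers the score. Thus Lemma~4.2 of \cite{CL}, which asserts a gain of order $n$ for
every subinterval of a true block, does not hold as stated. The proofs above make no such
comparison, and they show that both theorems remain true.
\end{remark}

\end{document}
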